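\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\allowdisplaybreaks

\newcommand{\bX}{\mathbf X}
\newcommand{\bA}{\mathbf A}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bC}{\mathbf C}
\newcommand{\Ys}{\widetilde Y^{*}}
\newcommand{\EM}{\mathbb E_M}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Recovering Treatment Effects from Group Testing\\ with Treatment-Dependent Dilution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group testing with retesting of positive pools has recently been proposed as a source of data for causal inference. Treatments such as vaccines can lower the viral load of those who become infected. A pool is then more likely to miss a treated case than an untreated one, and a treatment with no effect on infection can appear protective even in a randomized trial. We ask whether the average treatment effect can be recovered from binary test results when the load depends on treatment and covariates in an arbitrary, unknown way. Suppose that the pooled assay is monotone and reaches its full sensitivity once $m$ members contribute target material; the single-hit model of PCR has $m=1$. We prove that the effect is identified if and only if the pool size $N$ exceeds $m$. The identifying weights are polynomials in the retests of a subject's pool-mates, and they yield an asymptotically normal estimator with an explicit variance. With $M$ pools, a known propensity score and a prevalence of order $p\le 1/N$, the minimax mean squared error has order $p^2\min\{1,M^{-1}(Np)^{-m-1}\}$. Pools of size about $1/p$ are therefore as precise as testing every subject individually, up to a constant factor. For assays that never saturate, the same weights come with an observable bound on their bias.
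\end{abstract}

\section{Introduction}\label{sec:intro}

In the procedure of \citet{dorfman}, specimens are tested in pools, and the members of each positive pool are retested one by one. \citet{maung} recently showed how to estimate an average treatment effect (ATE) from such data, with influenza vaccination as their application. They assume that pooling does not reduce the sensitivity of the assay. A failure of this assumption is especially harmful in a causal study, because vaccination can lower the viral load of breakthrough infections \citep{levine}, and specimens with low loads are the ones that pooling loses. The treatment may thus change both the risk of infection and the chance that an infection is seen.

Dilution has been studied since \citet{hwang}. Regression methods account for it in two main ways: (1) through the distribution of an underlying biomarker \citep{mcmahan,wang,delaigle}, and (2) through a curve giving the pooled sensitivity as a function of the number of infected members. This curve is parametric in \citet{warasi} and is an arbitrary monotone function in \citet{yang}, who also show that positive pools inform the logistic slopes whatever the curve may be. As far as we know, all of these models take the pooled result to be independent of the covariates given the infection statuses. A treatment that changes the viral load violates this restriction.

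This raises the question that we study. \emph{Can binary Dorfman data distinguish a treatment that prevents infections from one that hides them?} Neither the loads nor the outcomes in negative pools are observed, and no covariate is excluded from the mechanism that decides who is retested. One source of information remains. A weakly positive specimen is found when it happens to share a pool with a strongly positive one, a phenomenon documented by \citet{barak} and analyzed for its effect on screening sensitivity by \citet{wan}. Binary retests, however, do not reveal which specimen was the strong one.

We show that this can be overcome without modeling the loads. We construct signed weights from the retests of a subject's pool-mates, and bound their bias by an observable quantity for every monotone assay (Theorem~\ref{thm:bound}). If the assay saturates once $m$ members contribute target material, the bound can be driven to zero when the pool size exceeds $m$, and this threshold for identification is sharp (Theorem~\ref{thm:id}). One pool size suffices, and no validation data or variation in risk is needed. We then obtain an asymptotically normal estimator for observational studies (Theorem~\ref{thm:clt}) and the minimax rate jointly in the number of pools, the pool size and the prevalence (Theorem~\ref{thm:minimax}).

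The closest idea known to us is Weinberg's proband method for families that are ascertained through an affected member \citep[see][]{fisher}. With $m=1$, perfect retests, no false positives and no covariates, our model is the classical model of incomplete ascertainment. The proband method requires knowing which members triggered the ascertainment, whereas our weights do not. The detection mechanisms that we use also appear, with known parameters, in the literature on finding defective items, as dilution noise \citep[e.g.,][]{arpino} and threshold testing \citep{damaschke}.

Sections~\ref{sec:data} and~\ref{sec:rcm} describe the data and the causal target. Section~\ref{sec:weights} treats identification and Section~\ref{sec:est} treats estimation. Section~\ref{sec:num} works out a numerical example, and Section~\ref{sec:disc} discusses the results. The proofs are in the appendices.

\section{Methodology}

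\subsection{Group Testing Data with Dilution}\label{sec:data}

A subject has baseline covariates $\bX$, a treatment $A\in\{0,1\}$ and a latent infection status $Y\in\{0,1\}$. Let $\widetilde Y$ be the result that an individual test would give. Let $C\ge0$ be the subject's latent \emph{contribution}, that is, the amount of target material that the specimen puts into the pooled reaction. A pool consists of $N$ independent copies $O_1,\dots,O_N$ of $O=(\bX,A,Y,C,\widetilde Y)$. Its test result is $\Ys\in\{0,1\}$, and its members are retested when $\Ys=1$. We observe $M$ independent copies of
\[
D=\Big(\Ys,\ \big(\bX_j,\,A_j,\,\Ys\widetilde Y_j\big)_{j=1}^N\Big).
\]
Our assumptions on the tests are as follows.
\begin{enumerate}[({D}1)]
\item \textit{Retests}: Given $Y$, the result $\widetilde Y$ is independent of $(\bX,A,C)$. Its sensitivity $S_e$ and specificity $S_p$ are known, and $J=S_e+S_p-1>0$.
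\item \textit{Contributions}: $C=0$ whenever $Y=0$. Moreover, $\gamma=P(C>0)>0$ and $\bar p=P(Y=1)\le1/2$.
\item \textit{Monotone pooled assay}: $P(\Ys=1\mid O_1,\dots,O_N)=h(C_1,\dots,C_N)$, where $h$ is an unknown symmetric function that is nondecreasing in each argument, with $h\le S_e$ and $h(\mathbf 0)<S_e$.
\item \textit{Saturation}: For a known integer $m\ge1$, $h=S_e$ whenever at least $m$ of its arguments are positive.
\end{enumerate}
The distribution of $C$ among infected subjects may depend on $(\bX,A)$ in any way. In particular, an infected subject may contribute nothing to the pool.

The assay model of \citet{maung} is the case $C=Y$, $m=1$, $h(\mathbf 0)=1-S_p$. In the $m$-hit model, $C_j$ is the number of copies from specimen $j$ that reach the reaction, for instance a Poisson count whose mean is proportional to the viral load, and $h=S_e1\{\sum_jC_j\ge m\}$. Assumption (D4) also allows any monotone response below $m$ copies. It remains true if $m$ is increased, so an upper bound on $m$ is enough.

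\subsection{Treatment Evaluation Framework}\label{sec:rcm}

Let $Y^{(0)},Y^{(1)}$ be the potential infection statuses and let $\pi^*_a(\mathbf x)=P(A=a\mid\bX=\mathbf x)$. We use the usual assumptions of the Rubin causal model.
\begin{enumerate}[({RCM}1)]
\item \textit{Consistency}: $Y=Y^{(A)}$.
\item \textit{Exchangeability}: $(Y^{(0)},Y^{(1)})$ is independent of $A$ given $\bX$.
\item \textit{Positivity}: $\pi^*_0,\pi^*_1\ge\nu$ for some $0<\nu\le1/2$.
\end{enumerate}
The targets are the risks $p_a^*=E[Y^{(a)}]$ and the ATE $\tau=p_1^*-p_0^*$. With
\[
B_a=\frac{1\{A=a\}}{\pi_a^*(\bX)},\qquad T=\frac{\widetilde Y-(1-S_p)}{J},
\]
we have $E[T\mid \bX,A,Y,C]=Y$, and hence $p_a^*=E[B_aY]=E[B_aT]$. The difficulty is that $T$ is seen only in positive pools.

Assumptions (D1)--(D3) and (RCM1)--(RCM3) are in force throughout, and (D4) is imposed where stated. We call a parameter \emph{identified} if any two laws in the model that give the same distribution of $D$ also give the same value of the parameter.

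\subsection{Pool-Mate Weights for Identifying Treatment Effects}\label{sec:weights}

Define
\[
r=P(Y=1\mid C=0),\qquad d=\bar p-r=\gamma(1-r)>0 .
\]
The variable $T_k-r$ has conditional mean zero when $C_k=0$. In expectation, a product of $m$ such factors therefore keeps only the pools in which all $m$ of the corresponding members contribute. These pools are saturated, so their remaining members are retested at random. We are left with the problem of finding the single number $r$.

For a trial value $t$, let
\begin{align*}
f_l(t)&=\frac{\Ys}{S_e}\binom Nl^{-1}\sum_{|S|=l}\ \prod_{k\in S}(T_k-t), && 0\le l\le N,\\
\Omega_{l,j}(t)&=\frac{\Ys}{S_e}\binom{N-1}l^{-1}\sum_{|S|=l,\ j\notin S}\ \prod_{k\in S}(T_k-t), && 0\le l<N,
\end{align*}
where $S$ ranges over subsets of $\{1,\dots,N\}$. In a positive pool, the weight $\Omega_{l,j}(t)$ depends only on the number of positive retests among the pool-mates of subject $j$. Put $g_{a,l}(t)=N^{-1}\sum_jB_{aj}T_j\,\Omega_{l,j}(t)$. The polynomials $F_l(t)=E[f_l(t)]$ and $G_{a,l}(t)=E[g_{a,l}(t)]$ are determined by the distribution of $D$, and so are
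\[
p_{a,l}(t)=\frac{G_{a,l}(t)}{F_l(t)},\qquad \Delta_l(t)=\frac{F_{l+1}(t)^l}{F_l(t)^{l+1}}-1 .
\]
The first is a weighted approximation to $p_a^*$. The second bounds its relative error, without any saturation assumption.

\begin{theorem}\label{thm:bound}
Let $1\le l<N$ and $0\le t\le r$, and suppose that $F_l(t)>0$. Then $\Delta_l(t)\ge0$ and
\[
|p_{a,l}(t)-p_a^*|\le\Delta_l(t)\,p_a^*,\qquad a=0,1 .
\]
\end{theorem}

The value $t=0$ is always allowed. Consider, for example, real-valued contributions and a threshold assay $h=S_e1\{\sum_jC_j>c_0\}$, and put $s=P(C>c_0\mid Y=1)$. Lemma~\ref{lem:tilt} gives $\Delta_{N-1}(0)\le\{1-(1-s)^{N-1}\}^{-N}-1$. For $N=10$ and $s=0.7$, the distribution of $D$ thus determines both risks to a relative error below $2\times10^{-4}$.

Under saturation we can do better by increasing $t$ until the bound vanishes. Our main result shows that this first happens exactly at $t=r$.

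\begin{theorem}\label{thm:id}
Assume (D4).
\begin{enumerate}[(i)]
\item If $N>m$, then $r$ is the smallest nonnegative root of the polynomial $F_{m+1}^m-F_m^{m+1}$. The weights $\omega_j=\Omega_{m,j}(r)/F_m(r)$ satisfy $E[\omega_j\mid O_j]=1$, and
\[
p_a^*=E[\omega_jB_{aj}T_j]=p_{a,m}(r).
\]
In particular, $p_0^*$, $p_1^*$ and $\tau$ are identified.
\item If $N\le m$, then none of $p_0^*$, $p_1^*$ and $\tau$ is identified, even in a randomized trial.
\item If $N\ge2m+1$, all three remain identified when the ceiling $S_e$ in (D3) and (D4) is replaced by an unknown constant.
\end{enumerate}
\end{theorem}

For $m=1$ the polynomial is quadratic. Writing $b_l=F_l(0)$, we obtain
\[
r=\frac1{b_0}\left(b_1-\sqrt{\frac{b_1^2-b_0b_2}{1-b_0}}\right).
\]
Here $b_1^2-b_0b_2=-b_0^2\operatorname{Cov}(T_1,T_2\mid\Ys=1)$. Selection makes independent pool-mates negatively correlated, and the size of this correlation tells us how to undo the selection.

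\begin{remark}
The sign of $\tau$ can be found for any $N$. Let $\kappa=E[h(0,C_2,\dots,C_N)]$. Since $Y_1=0$ forces $C_1=0$, we have $E[\Ys B_{a1}(1-T_1)]=\kappa(1-p_a^*)$. If $\kappa>0$, the pair $(1-p_0^*,1-p_1^*)$ is thus determined up to a common factor, much as in designs that combine a sample from one outcome class with a population sample \citep{lancaster}. Theorem~\ref{thm:id} settles when this factor is determined as well. For a rare infection, a small change in the factor causes a large relative change in the risks.
\end{remark}

\begin{remark}
With known accuracy, the curves of \citet{warasi} and \citet{yang} satisfy (D3) and (D4) with $C=Y$ and $m=N$, so that $r=0$. If $r=0$ is assumed, then $N=m$ suffices even when the contributions depend on treatment, because $F_N(0)=\bar p^N$ and $G_{a,N-1}(0)=p_a^*\bar p^{N-1}$. The additional pool member in Theorem~\ref{thm:id} is needed because of infections that leave no trace in the pool.
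\end{remark}

\begin{remark}
The individual test may also depend on the load, contrary to (D1). In that case, define $Y$ to be the result of the undiluted test, set $T=Y$, and let $S_e$ denote only the ceiling of $h$. The proofs of Theorems~\ref{thm:bound} and~\ref{thm:id}(i) use (D2) only through three facts: $E[Y\mid C=c]$ is nondecreasing in $c$, $r<\bar p$, and $\gamma\le1/2$. Under these conditions, the weights recover the effect that testing everybody individually would have measured.
\end{remark}

\subsection{Estimating Treatment Effects}\label{sec:est}

From now on we assume (D4) and $N>m$. Let $\EM$ denote the average over pools and let $\widehat F_l=\EM f_l$. Sampling error can remove a root or move it below zero, so we first use a tolerance $\eps>0$:
\begin{equation}\label{eq:that}
\widehat t_\eps=\min\big\{t\ge0:\ \widehat F_{m+1}(t)^m\le(1+\eps)\widehat F_m(t)^{m+1}\big\}.
\end{equation}
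Given a sequence $\eps_M$, let $\widehat r$ be a real root of $\widehat F_{m+1}^m-\widehat F_m^{m+1}$ nearest to $\widehat t_{\eps_M}$. Any estimator that is undefined on a given sample is set to zero.

To adjust for confounding, we use augmented inverse probability weighting \citep{robins} with cross-fitting \citep{chern}. Split the pools into two halves. For the pools in each half, use the other half to construct estimates $\widehat\pi_a$ of $\pi_a^*$ and $\widehat\mu_a$ of $\mu_a^*(\mathbf x)=E[Y\mid A=a,\bX=\mathbf x]$. By Theorem~\ref{thm:id}(i), $\mu_a^*$ is the ordinary regression function of $\omega_jT_j$ on $(A_j,\bX_j)$. Let $\widehat B_{aj}$ and $\widehat G_a$ denote $B_{aj}$ and $\EM g_{a,m}$ computed with $\widehat\pi_a$. Our estimator is $\widehat\tau=\widehat p_1-\widehat p_0$, where
\[
\widehat p_a=\frac{\widehat G_a(\widehat r)}{\widehat F_m(\widehat r)}+\EM\Big[\frac1N\sum_{j=1}^N(1-\widehat B_{aj})\widehat\mu_a(\bX_j)\Big].
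\]

\begin{theorem}\label{thm:clt}
Fix $N>m$, assume Conditions (A1)--(A3) of Appendix~\ref{app:theory}, and let $\bar\mu_a$ be the limit of $\widehat\mu_a$. Then $\widehat p_a-p_a^*=\EM\varphi_a+o_p(M^{-1/2})$, where
\begin{align*}
\varphi_a&=\frac1N\sum_{j=1}^N\Big[\bar\mu_a(\bX_j)+B_{aj}\{\omega_jT_j-\bar\mu_a(\bX_j)\}\Big]-p_a^*\frac{f_m(r)}{d^m}+p_{a,m}'(r)\,\xi,\\
\xi&=\frac{d}{m(m+1)\{1-F_{m-1}(r)/d^{m-1}\}}\left\{\frac{mf_{m+1}(r)}{d^{m+1}}-\frac{(m+1)f_m(r)}{d^m}+1\right\}.
\end{align*}
Consequently, $\sqrt M(\widehat\tau-\tau)$ converges in distribution to a normal law with mean zero and variance $E[(\varphi_1-\varphi_0)^2]$.
\end{theorem}

Pooling is most useful for rare infections, so we next determine how the best attainable error depends on the prevalence and the pool size. Fix a known propensity score satisfying (RCM3). Let $\mathcal P(m,N,p)$ be the class of all laws with this propensity score that satisfy our assumptions and have
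\[
\nu p\le\gamma\le\bar p\le p .
\]
Thus the prevalence has order $p$, and a fixed fraction of the infected subjects contribute to the pool.

\begin{theorem}\label{thm:minimax}
There are constants $0<k<K<\infty$, depending only on $m$ and $\nu$, with the following property. Suppose that $M\ge1$, $m<N\le1/p$, $1-S_p\le p$ and $J\ge\nu$, and put $n=M(Np)^{m+1}$. Then
\[
k\,p^2\min\Big\{1,\frac1n\Big\}\ \le\ \inf_{\check\tau}\ \sup_{\mathcal P(m,N,p)}E[(\check\tau-\tau)^2]\ \le\ K\,p^2\min\Big\{1,\frac1n\Big\},
\]
where the infimum is over all estimators based on $D_1,\dots,D_M$.
\end{theorem}

The upper bound is attained by an explicit estimator built from \eqref{eq:that}. The effective sample size $n$ has the order of the expected number of pools with more than $m$ infected members. For $n\ge1$ the rate equals
\[
\frac p{MN}\times(Np)^{-m}.
\]
The first factor is the rate obtained by testing all $MN$ subjects individually. The second is the cost of unknown dilution, and it is bounded when $N$ is of order $1/p$.

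\section{Numerical Study}\label{sec:num}

\subsection{Setting}

Consider a randomized trial with equal allocation, no covariates, $S_e=S_p=1$ and the single-hit assay $h=1\{\sum_jC_j>0\}$. The treatment has no effect on infection: $p_0^*=p_1^*=0.02$. It does, however, lower the probability that an infected subject contributes to the pool from $s_0=0.9$ to $s_1=0.6$. We hold these probabilities fixed as $N$ varies, in order to isolate the role of the pool-mates. We take $\widehat\pi_a=1/2$ and $\widehat\mu_a=0$. All numbers below are evaluations of the large-sample formulas in Appendix~\ref{app:num}; no simulation is involved.

\subsection{Results}

Table~\ref{tab:num} shows that the pseudo-likelihood estimator of \citet{maung}, applied here outside its assumptions, reports an efficacy between $15\%$ and $33\%$. Comparisons within pools, which remove a count-based dilution curve, also fail. In positive pools with a single case, the odds ratio for treatment is $s_1/s_0=2/3$ rather than $1$.

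The proposed estimator converges to the true value, zero, for every $N\ge2$. Its standard error decreases as the pools grow, in line with Theorem~\ref{thm:minimax}. For comparison, testing all subjects individually would give a standard error of $0.0006$.

\begin{table}[ht]
\centering
\caption{Large-sample behavior when the true ATE is zero, with $MN=250{,}000$ subjects}\label{tab:num}
\begin{tabular}{cccccc}
\hline\hline
 & & \multicolumn{2}{c}{Dilution ignored} & \multicolumn{2}{c}{Pool-mate weights}\\
$N$ & Tests per subject & Limit of ATE & Apparent efficacy & Limit of ATE & Asymptotic SE\\
\hline
2 & 0.53 & $-0.0059$ & 33\% & 0 & 0.0051\\
5 & 0.27 & $-0.0056$ & 31\% & 0 & 0.0026\\
10 & 0.24 & $-0.0052$ & 29\% & 0 & 0.0018\\
25 & 0.35 & $-0.0042$ & 22\% & 0 & 0.0012\\
50 & 0.55 & $-0.0029$ & 15\% & 0 & 0.0009\\
\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

Binary Dorfman data can separate the prevention of infections from their concealment, provided that a pool has at least one more member than is needed to saturate the assay. The usual response to dilution is to keep pools small. Our results give a reason for larger pools, since the correction is learned from pools that contain several cases. This holds as long as a fixed fraction of the infected specimens still contribute.

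Protection against unknown dilution has a cost. If $m=1$ and $h(\mathbf 0)\le p$, the expected number of tests per pool has order $1+N^2p$. By Theorem~\ref{thm:minimax}, every pool size between Dorfman's classical choice $p^{-1/2}$ and $1/p$ then gives the same order of precision per test as individual testing. Pooling can screen many more people with those tests, but it does not improve this order.

Several problems remain. The independence of pool members is essential to our argument, so pooling by household requires a different approach. The impossibility results in Theorems~\ref{thm:id}(ii) and~\ref{thm:minimax} concern the model as a whole, and submodels that restrict the law of $C$ may permit smaller pools or faster rates. We have not determined the semiparametric efficiency bound, nor whether the pool size $2m+1$ in Theorem~\ref{thm:id}(iii) can be lowered.

\appendix

\section{Formulas for the Numerical Study}\label{app:num}

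Here $\gamma=0.015$, and a pool is negative with probability $w=(1-\gamma)^N$. The expected number of tests per subject is $1/N+1-w$. With $S_e=S_p=1$ and constant weights, the pseudo-likelihood of \citet{maung} is a Bernoulli likelihood for the variables $\Ys Y_j$. Its maximizer converges to
\[
E[\Ys Y_1\mid A_1=a]=p_a^*\{1-(1-s_a)(1-\gamma)^{N-1}\}.
\]
The apparent efficacy is one minus the ratio of the limits for $a=1$ and $a=0$.

For the proposed estimator, let $E_0$ denote expectation given $C=0$. Then $r=0.005/0.985$ and $u:=E_0[(2A-1)Y]=0.003/0.985$. Put
\[
R=\frac{Y-r}{d},\qquad L=(2A-1)Y-u+\frac{uR}2,\qquad U=\binom N2^{-1}\sum_{j<k}(L_jR_k+L_kR_j).
\]
We have $1-F_0=w$ and $p_{1,1}'(r)-p_{0,1}'(r)=2wu/d$, so Theorem~\ref{thm:clt} gives $\varphi_1-\varphi_0=u+\Ys U$. Also $E[R]=1$, $E[L]=-u/2$ and $E_0[R]=E_0[L]=0$. The variance formula for $U$-statistics yields
\[
E[(\varphi_1-\varphi_0)^2]=\operatorname{Var}(U)-wE[U^2\mid\Ys=0]=\frac{2\{2(N-2)\bar p+\zeta-w\zeta_0\}}{N(N-1)},
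\]
where $\zeta=2E[L^2]E[R^2]+2E[LR]^2-u^2\approx3.632$ and $\zeta_0=2E_0[L^2]E_0[R^2]+2E_0[LR]^2\approx0.373$.

\section{Theoretical Results}\label{app:theory}

The following conditions are used only in Theorem~\ref{thm:clt}. The norm is that of $L_2(P_{\bX})$.
\begin{enumerate}[({A}1)]
\item \textit{Exact order of saturation}: $F_{m-1}(r)<d^{m-1}$.
\item \textit{Nuisance estimates}: For each half and each $a$, $\widehat\pi_a\ge\nu$ and $0\le\widehat\mu_a\le1$. For some fixed function $\bar\mu_a$,
\[
\|\widehat\pi_a-\pi_a^*\|+\|\widehat\mu_a-\bar\mu_a\|=o_p(1),\qquad \|\widehat\pi_a-\pi_a^*\|\,\|\widehat\mu_a-\mu_a^*\|=o_p(M^{-1/2}).
\]
\item \textit{Tolerance}: $\eps_M\to0$ and $\sqrt M\eps_M\to\infty$.
\end{enumerate}

\begin{remark}
By Lemma~\ref{lem:tilt}, Condition (A1) says that $m-1$ contributing members do not always saturate the assay. It is automatic for $m=1$, and it holds in the $m$-hit model when $P(C=1)>0$. If the propensity score is known, (A2) allows a misspecified outcome model, including $\widehat\mu_a=0$.
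\end{remark}

Expanding the products in $f_l$ and $\Omega_{l,j}$ gives two identities that we use repeatedly:
\begin{equation}\label{eq:binom}
f_l(t)=\sum_{s=0}^l\binom ls(-t)^{l-s}f_s(0),\qquad g_{a,l}(t)=\sum_{s=0}^l\binom ls(-t)^{l-s}g_{a,s}(0).
\end{equation}
In particular, $F_l'=-lF_{l-1}$.

\subsection{Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Write $H_l=H_l(t)$ and $\eta=\eta_{l,t}$ for the quantities of Lemma~\ref{lem:tilt}. By parts (a) and (b) of that lemma, $H_l>0$ and
\begin{equation}\label{eq:cert}
1+\Delta_l(t)=\frac{H_{l+1}^l}{H_l^{l+1}}\ge\frac1{H_l}\ge1 .
\end{equation}
Since $\eta\le1$ and $\gamma\le1/2$,
\[
H_l=E[\eta(C)]\le(1-\gamma)\eta(0)+\gamma\le\{\eta(0)+1\}/2 .
\]
As $\eta$ is nondecreasing, it follows that $2H_l-1\le\eta(c)\le1$ for all $c$. Hence
\[
|\eta(c)/H_l-1|\le1/H_l-1\le\Delta_l(t).
\]
By Lemma~\ref{lem:tilt}(a) and (D1), $p_{a,l}(t)=E[B_aY\eta(C)]/H_l$. The result follows because $B_aY\ge0$ and $E[B_aY]=p_a^*$.
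\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
(i) By Lemma~\ref{lem:tilt}(d), $F_m(r)=d^m$ and $F_{m+1}(r)=d^{m+1}$, so $r$ is a root. Let $0\le t<r$. Lemma~\ref{lem:tilt}(c) and (d) give $H_m(t)<1$ and $F_m(t)>0$. By \eqref{eq:cert}, $\Delta_m(t)>0$, so $t$ is not a root. Finally, $E[\omega_j\mid O_j]=\eta_{m,r}(C_j)=1$, and therefore $p_{a,m}(r)=E[\omega_jB_{aj}T_j]=E[B_aT]=p_a^*$.

\medskip\noindent
(ii) Take any $0\le h_0<h_1<\dots<h_N=S_e$, and let $h=h_k$ when exactly $k$ contributions are positive. Then (D3) holds, and (D4) holds for every $m\ge N$. Consider a randomized trial in which $C\sim\mathrm{Bern}(\gamma)$ is independent of $A$, $Y^{(a)}=1$ when $C=1$, and $Y^{(a)}\sim\mathrm{Bern}(r_a)$ when $C=0$. Choose $\gamma>0$ and $r_0\ne r_1$ so that $\bar p<1/2$. Then $\tau=(1-\gamma)(r_1-r_0)\ne0$.

Let $P_c$ be the law of $(A,Y)$ given $C=c$. The distribution of $D$ is determined by the law of $\bA$ and the law of $(\bA,\bY)$ restricted to the event $\{\Ys=1\}$. With $|\mathbf c|=\sum_jc_j$, the latter measure is
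\begin{equation}\label{eq:measure}
\sum_{\mathbf c\in\{0,1\}^N}h_{|\mathbf c|}\,\gamma^{|\mathbf c|}(1-\gamma)^{N-|\mathbf c|}\ \bigotimes_{j=1}^NP_{c_j}.
\end{equation}
We change its representation in two steps.

First, fix $s<1$ close to $1$, and obtain $C_j'$ from $C_j$ by independently turning each $1$ into a $0$ with probability $1-s$. Then $C'\sim\mathrm{Bern}(\gamma')$, with $\gamma'=s\gamma$, is independent of $A$. Let $P_c'$ be the law of $(A,Y)$ given $C'=c$. Define numbers $h_k'$ by the triangular system
\[
h_k=\sum_{i=0}^k\binom kis^i(1-s)^{k-i}h_i',\qquad 0\le k\le N .
\]
Then $E[h'_{|\bC'|}\mid\bA,\bY,\bC]=h_{|\bC|}$, so \eqref{eq:measure} is unchanged when $(h,\gamma,P_c)$ is replaced by $(h',\gamma',P_c')$. We have $h_0'=h_0$, and $h'\to h$ as $s\to1$. Thus $h'$ is nonnegative and strictly increasing for $s$ close to $1$. Since $S_e=h_N$ is an average of $h_0',\dots,h_N'$ with positive weights, $h_N'>S_e$.

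Second, restore the ceiling by setting
\[
\gamma''=\gamma'\Big(\frac{h_N'}{S_e}\Big)^{1/N}>\gamma',\qquad h_k''=h_k'\Big(\frac{\gamma'}{\gamma''}\Big)^k\Big(\frac{1-\gamma'}{1-\gamma''}\Big)^{N-k}.
\]
The triple $(h'',\gamma'',P_c')$ gives the same measure \eqref{eq:measure}, and $h_N''=S_e$. It converges to $(h,\gamma,P_c)$ as $s\to1$. For $s$ close to $1$, it therefore has a strictly increasing curve and a prevalence below $1/2$. It also gives the same law of $A$, because $P_0'$ and $P_1'$ have the same marginal for $A$. It thus defines a second randomized trial in our model with the same distribution of $D$.

In the first trial, $1-p_a^*=(1-\gamma')P_0'(Y=0\mid A=a)$. In the second, $\gamma'$ is replaced by $\gamma''$. Hence $1-p_0^*$, $1-p_1^*$ and $\tau$ are all multiplied by $(1-\gamma'')/(1-\gamma')<1$. Choosing $r_0,r_1<1$ makes all three nonzero, so all three change.

\medskip\noindent
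(iii) We use the uniqueness argument behind Prony's method. Write the unknown ceiling as $\beta S_e$, with $\beta>0$. Lemma~\ref{lem:tilt}, applied with this ceiling, gives $F_l(r)=\beta d^l$ for $m\le l\le N$. It also gives $p_a^*=p_{a,m}(r)$, since $\beta$ cancels in the ratio. It therefore suffices to identify $r$. Note that $F_0<\beta$, because $h(\mathbf 0)<\beta S_e$ and $P(C=0)>0$.

Define a linear functional on polynomials of degree at most $N$ by $\mathcal L(x^l)=F_l(0)$. It is determined by the distribution of $D$, and $\mathcal L((x-t)^l)=F_l(t)$ by \eqref{eq:binom}. The functional $q\mapsto\mathcal L(q)-\beta q(\bar p)$ vanishes on $(x-r)^l$ for $m\le l\le N$. By Taylor's formula,
\[
\mathcal L(q)=\beta q(\bar p)+\sum_{i=0}^{m-1}\beta_iq^{(i)}(r)
\]
for some numbers $\beta_i$, with $\beta_0=F_0-\beta\ne0$.

Suppose that a second law gives such a representation with nodes $r'<\bar p'$. Together, the two representations involve at most $2m+2\le N+1$ distinct functionals $q\mapsto q^{(i)}(x)$, and at each node the orders are consecutive and start from zero. By Hermite interpolation, these functionals are linearly independent. Comparing the coefficients of order zero gives $\{r,\bar p\}=\{r',\bar p'\}$, and so $r=r'$.
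\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We first expand $\widehat r$. By Lemma~\ref{lem:tilt}(d) and continuity, $F_m$ and $F_{m+1}$ are bounded away from zero on $[-\delta_0,r+\delta_0]$ for some $\delta_0>0$. The coefficients of $\widehat F_l$ are averages of bounded i.i.d.\ variables. Put $\widehat\Delta=\widehat F_{m+1}^m/\widehat F_m^{m+1}-1$. Then $\widehat\Delta-\Delta_m$ and its derivative are $O_p(M^{-1/2})$ uniformly on this interval.

Since $\Delta_m(r)=0$, (A3) implies that $\widehat t_{\eps_M}\le r$ with probability tending to one. Since $\Delta_m$ is continuous and positive on $[0,r)$ and $\eps_M\to0$, it follows that $\widehat t_{\eps_M}\to_pr$. From $F_l'=-lF_{l-1}$ and (A1),
\[
\Delta_m'(r)=-\frac{m(m+1)}d\Big\{1-\frac{F_{m-1}(r)}{d^{m-1}}\Big\}<0 .
\]
Thus $\widehat\Delta$ changes sign in any fixed neighborhood of $r$ with probability tending to one, and so $\widehat r\to_pr$. The delta method gives
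\[
\widehat\Delta(r)=\frac{m\widehat F_{m+1}(r)}{d^{m+1}}-\frac{(m+1)\widehat F_m(r)}{d^m}+1+o_p(M^{-1/2}).
\]
Applying the mean value theorem to $\widehat\Delta(\widehat r)=0$, we obtain $\widehat r-r=\EM\xi+o_p(M^{-1/2})$, where $E[\xi]=0$.

By (A2), the coefficients of $\widehat G_a$ converge in probability to those of $G_{a,m}$. The derivative of $\widehat G_a/\widehat F_m$ therefore converges to $p_{a,m}'$ uniformly near $r$, and
\begin{align*}
\frac{\widehat G_a(\widehat r)}{\widehat F_m(\widehat r)}
&=\frac{\widehat G_a(r)}{\widehat F_m(r)}+p_{a,m}'(r)\EM\xi+o_p(M^{-1/2})\\
&=\frac{\widehat G_a(r)}{d^m}-p_a^*\Big\{\frac{\widehat F_m(r)}{d^m}-1\Big\}+p_{a,m}'(r)\EM\xi+o_p(M^{-1/2}).
\end{align*}
The sum of $\widehat G_a(r)/d^m$ and the augmentation term in $\widehat p_a$ is $\EM\psi(\widehat\pi_a,\widehat\mu_a)$, where
\[
\psi(\pi,\mu)=\frac1N\sum_{j=1}^N\Big[\mu(\bX_j)+\frac{1\{A_j=a\}}{\pi(\bX_j)}\{\omega_jT_j-\mu(\bX_j)\}\Big].
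\]
Theorem~\ref{thm:id}(i) gives $E[\omega_jT_j\mid\bX_j,A_j=a]=\mu_a^*(\bX_j)$. For fixed $\pi$ and $\mu$, it follows that
\[
E[\psi(\pi,\mu)]-p_a^*=E\big[(\pi_a^*/\pi-1)(\mu_a^*-\mu)(\bX)\big].
\]
Now condition on one half of the sample. On the other half, the variables $\psi(\widehat\pi_a,\widehat\mu_a)-\psi(\pi_a^*,\bar\mu_a)$ are i.i.d. Their mean is $o_p(M^{-1/2})$ by the Cauchy--Schwarz inequality and (A2). Their variance is $o_p(1)$ by (A2) and the boundedness of $\omega_jT_j$. Chebyshev's inequality gives $\EM\psi(\widehat\pi_a,\widehat\mu_a)=\EM\psi(\pi_a^*,\bar\mu_a)+o_p(M^{-1/2})$.

Collecting terms proves the expansion. Since $\varphi_a$ is bounded and has mean zero, the central limit theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.} Let $Z$, $\widehat\tau_\eps$, $c$ and $K_1$ be as in Lemmas~\ref{lem:noise} and~\ref{lem:tol}. We choose the tolerance by intersecting intervals, in the manner of \citet{lepski}. Put
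\[
I_{-1}=[-p/\nu,\,p/\nu],\qquad I_i=\big[\widehat\tau_{2^{-i}}-K_1p2^{-i},\ \widehat\tau_{2^{-i}}+K_1p2^{-i}\big],\quad 0\le i\le M .
\]
Let $\check\tau$ be the midpoint of the last nonempty set among the intersections $I_{-1}\cap\dots\cap I_i$, $-1\le i\le M$.

Since $p_a^*=E[B_aY]\le p/\nu$, we have $\tau\in I_{-1}$, so $|\check\tau-\tau|\le2p/\nu$ always holds. If $Z>c$, this is at most $2pZ/(c\nu)$. If $Z\le c$, let $i$ be the largest integer in $[0,M]$ with $Z\le c2^{-i}$. By Lemma~\ref{lem:tol}, $\tau\in I_{-1}\cap\dots\cap I_i$. Hence $\check\tau\in I_i$, and
\[
|\check\tau-\tau|\le2K_1p2^{-i}\le2K_1p\max\{2Z/c,\,2^{-M}\}.
\]
Lemma~\ref{lem:noise} and the inequality $4^{-M}\le1/M\le1/n$ now give the upper bound.

\medskip\noindent
\emph{Lower bound.} Let $h=S_e$ if at least $m$ contributions are positive, and $h=0$ otherwise. Fix any law of $\bX$, and let $(C,Y^{(0)},Y^{(1)})$ be independent of $(\bX,A)$, with $C\sim\mathrm{Bern}(p/2)$. Let $Y^{(a)}=1$ when $C=1$, and $Y^{(a)}\sim\mathrm{Bern}(r_a)$ when $C=0$. We compare the two laws given by
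\[
(r_0,r_1)=\Big(\frac p4,\frac p4\Big)\quad\text{and}\quad(r_0,r_1)=\Big(\frac p4,\frac p4+\delta\Big),\qquad\delta=\frac p4\min\{1,n^{-1/2}\}.
\]
Both belong to $\mathcal P(m,N,p)$, and their ATEs differ by $(1-p/2)\delta\ge\delta/2$.

Suppose that we are shown all covariates, treatments and contributions, and also $\bY$ in every pool with $\sum_jC_j\ge m$. The observed data can be generated from these variables by a mechanism common to the two laws. The Kullback--Leibler divergence of $\mathrm{Bern}(r_0+\delta)$ from $\mathrm{Bern}(r_0)$ is at most $\delta^2/\{r_0(1-r_0)\}\le8\delta^2/p$. Also $P(\sum_jC_j\ge m)\le(Np)^m$. By the chain rule and the data processing inequality, the divergence between the two laws of $(D_1,\dots,D_M)$ is at most
\[
MN(Np)^m\,\frac{8\delta^2}p=\frac{8n\delta^2}{p^2}\le\frac12 .
\]
By Pinsker's inequality, their total variation distance $v$ is at most $1/2$. Le Cam's two-point bound \citep[Chapter~2]{tsybakov} states that if the parameter values differ by $\theta$, then every estimator has mean squared error at least $\theta^2(1-v)/8$ under one of the two laws. This is at least $\delta^2/64$, which proves the lower bound.
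\end{proof}

\subsection{Lemmas}

Let $Q$ be the law of $C$ and let $\rho(c)=E[Y\mid C=c]$. By (D2), $\rho(0)=r$ and $\rho(c)=1$ for $c>0$. For $0\le t\le r$,
\[
Q_t(dc)=\frac{\rho(c)-t}{\bar p-t}\,Q(dc)
\]
is therefore a probability measure, and $Q_0$ is the law of $C$ given $Y=1$. Powers of measures below denote product measures.

\begin{lemma}\label{lem:tilt}
For $0\le t\le r$, define
\[
H_l(t)=\frac1{S_e}\int h\,d(Q_t^{l}\otimes Q^{N-l})\quad(l\le N),\qquad
\eta_{l,t}(c)=\frac1{S_e}\int h(c,\cdot)\,d(Q_t^{l}\otimes Q^{N-1-l})\quad(l<N).
\]
The following statements hold whenever their terms are defined.
\begin{enumerate}[(a)]
\item $F_l(t)=(\bar p-t)^lH_l(t)$ and $E[\Omega_{l,j}(t)\mid O_j]=(\bar p-t)^l\eta_{l,t}(C_j)$.
\item $\eta_{l,t}$ is nondecreasing with values in $[0,1]$, and $E[\eta_{l,t}(C)]=H_l(t)\le H_{l+1}(t)\le1$.
\item If $t<r$, then $H_l(t)<1$.
\item If (D4) holds and $l\ge m$, then $H_l(r)=1$, $\eta_{l,r}\equiv1$ and $F_l(t)\ge F_l(r)=d^l$.
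\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (D1), $E[T\mid C]=\rho(C)$. By (D3) and the independence of the members, every subset $S$ satisfies
\begin{equation}\label{eq:key}
E\Big[\Ys\prod_{k\in S}(T_k-t)\ \Big|\ \bC,\ (O_j)_{j\notin S}\Big]=h(\bC)\prod_{k\in S}\{\rho(C_k)-t\}.
\end{equation}
Integrating and using the symmetry of $h$ gives both identities.

(b) The properties of $\eta_{l,t}$, the equality and the bound $H_{l+1}(t)\le1$ follow from (D3). Two nondecreasing functions of the same variable have nonnegative covariance. Hence
\[
H_{l+1}(t)=\int\eta_{l,t}\,dQ_t=\frac{E[\eta_{l,t}(C)\{\rho(C)-t\}]}{\bar p-t}\ge E[\eta_{l,t}(C)].
\]

(c) If $t<r$, both $Q_t$ and $Q$ have an atom at zero, and $h(\mathbf 0)<S_e$.

(d) The measure $Q_r$ has no mass at zero, so (D4) gives $H_l(r)=1$ and $\eta_{l,r}\equiv1$. Each factor $\rho(C_k)-t$ in \eqref{eq:key} is nonnegative and decreasing in $t\in[0,r]$, so $F_l(t)\ge F_l(r)$.
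\end{proof}

The next two lemmas assume the hypotheses of Theorem~\ref{thm:minimax} and a law in $\mathcal P(m,N,p)$. We compute $\widehat G_a$ with the known propensity score. Their constants, including those implicit in $\lesssim$, depend only on $m$ and $\nu$.

\begin{lemma}\label{lem:noise}
We have $E[Z^2]\lesssim1/n$, where
\[
Z=\sup_{0\le t\le p}\max\left\{\max_{l\in\{m,m+1\}}\frac{|\widehat F_l(t)-F_l(t)|}{p^l},\ \max_{a\in\{0,1\}}\frac{|\widehat G_a(t)-G_{a,m}(t)|}{p^{m+1}}\right\}.
\]
\end{lemma}

\begin{proof}
We have $|T|\le1/\nu$ and $E|T|\le\{\bar p+2(1-S_p)\}/J\le3p/\nu$. Hence $E[T^2]\lesssim p$. For $s\le m+1$, let $V_s=\binom Ns^{-1}\sum_{|S|=s}\prod_{k\in S}|T_k|$. Two independent uniformly chosen subsets of size $s$ share exactly $i$ elements with probability at most $\binom si(s/N)^i$. Since $Np\le1$,
\[
E[V_s^2]\le\sum_{i=0}^s\binom si\Big(\frac sN\Big)^iE[T^2]^i\,(E|T|)^{2s-2i}\lesssim p^{2s}\sum_{i=0}^s(Np)^{-i}\lesssim p^{2s}(Np)^{-m-1}.
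\]
As $S_e\ge J\ge\nu$, we have $|f_s(0)|\le V_s/\nu$ and, for $s\le m$, $|g_{a,s}(0)|\le V_{s+1}/\nu^2$. Therefore $p^{-s}\EM f_s(0)$ and $p^{-s-1}\EM g_{a,s}(0)$ have variances $\lesssim1/n$. By \eqref{eq:binom}, $Z$ is at most $2^{m+1}$ times the sum of the absolute deviations of these variables from their means. The number of such variables depends only on $m$.
\end{proof}

\begin{lemma}\label{lem:tol}
Let $\widehat\tau_\eps=\{\widehat G_1(\widehat t_\eps)-\widehat G_0(\widehat t_\eps)\}/\widehat F_m(\widehat t_\eps)$. There are constants $c,K_1>0$ such that, for every $\eps\in(0,1]$, the inequality $Z\le c\eps$ implies $|\widehat\tau_\eps-\tau|\le K_1p\eps$.
\end{lemma}

\begin{proof}
We have $r\le p\le1/2$ and $d=\gamma(1-r)\ge\nu p/2$. Take $c=(\nu/2)^{m+1}/(8m+4)$ and suppose that $Z\le c\eps$. By Lemma~\ref{lem:tilt}(d),
\[
\Big|\frac{\widehat F_l(t)}{F_l(t)}-1\Big|\le\frac\eps{8m+4},\qquad0\le t\le r,\quad l\in\{m,m+1\}.
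\]
Put $\widehat\Delta=\widehat F_{m+1}^m/\widehat F_m^{m+1}-1$. Since $|\log(1+x)|\le2|x|$ for $|x|\le1/2$,
\[
\Big|\log\frac{1+\widehat\Delta(t)}{1+\Delta_m(t)}\Big|\le\frac\eps2\le\log(1+\eps),\qquad0\le t\le r .
\]
At $t=r$ this gives $\widehat\Delta(r)\le\eps$, so $\widehat t_\eps$ exists and is at most $r$. At $t=\widehat t_\eps$ it gives $\Delta_m(\widehat t_\eps)\le(1+\eps)^2-1\le3\eps$. Theorem~\ref{thm:bound} now yields
\[
|p_{a,m}(\widehat t_\eps)-p_a^*|\le3\eps p/\nu ,
\]
and in particular $|p_{a,m}(\widehat t_\eps)|\le4p/\nu$. Finally, evaluating all functions at $\widehat t_\eps$,
\[
\Big|\frac{\widehat G_a}{\widehat F_m}-p_{a,m}\Big|
\le\frac{|\widehat G_a-G_{a,m}|+|p_{a,m}|\,|\widehat F_m-F_m|}{\widehat F_m}
\le\frac{(1+4/\nu)Zp^{m+1}}{(\nu p/2)^m/2}\lesssim p\eps .
\]
Adding the last two displays and summing over $a$ proves the lemma.
\end{proof}

\end{document}
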